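# Complex Diffusion in Finite Time: Optimal Class Separation via Unbalanced Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion on a complex-weighted graph can separate arbitrary node classes by phase in the infinite-time limit. A network has finitely many layers, however, and we show that the weights known to achieve this separation can need $\Omega(n^3)$ steps on $n$ nodes. We remove this obstacle by giving up structural balance. On every connected graph, changing the phases of those weights and the size of a single self-loop makes the feature phases converge at a rate independent of the graph. Accuracy $\varepsilon\le 1/(2n)$ is reached in $O(r\log(n/r)+\log(1/\varepsilon))$ steps, where $r$ is the radius. This is worst-case optimal for such weights. If the moduli may vary by a polynomial factor, $5r$ steps suffice on every graph, and fewer than $r$ never do. The best graph-independent rate in this regime is $1/\sqrt2$. Finally, for weights with a nonzero steady state and a sufficiently large permitted range, we determine the optimal time on every graph, including its leading constant.

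## 1 Introduction

Many Graph Neural Networks (GNNs) can be read as discretized diffusion processes. This view explains oversmoothing [14]. It also suggests testing an architecture by asking which classification tasks its diffusion can solve.

**Expressiveness in the Time Limit.** Bodnar et al. [2] studied this question for sheaf diffusion, with a stalk dimension that in general grows with the number of classes. López Amado, Schwarz, Tian and Lambiotte [1] showed that one complex number per edge is enough. Their Theorem 1 provides, for any graph and node partition, Hermitian weights whose random walk has a steady state with a different phase on each class. It is the basis of their Complex-Weighted Convolutional Network (CWCN).

**Beyond the Time Limit.** That theorem does not bound the number of steps. Its weights are structurally balanced, so their walk is an ordinary random walk in rotated coordinates and is slowed by every bottleneck of the graph. Unbalanced weights may appear useless, because they have no nonzero steady state. But classification uses only the phases, and the phases of an unbalanced walk can converge much faster.

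**Contributions.**

- We strengthen the theorem of [1] to a finite-time guarantee with a graph-independent rate. All weights but one keep modulus 1, and the worst-case time drops from $\Omega(n^3)$ to $O(n+\log(1/\varepsilon))$ (Theorem 1). Both the imbalance and the exceptional weight are necessary (Proposition 1).
- With weights of polynomial range, we come within a factor 5 of the optimal time on every graph, and we find the optimal rate (Theorem 2 and Corollary 1).
- In the steady-state setting of [1], we obtain a sharp trade-off between the time and the range of the weights (Theorem 3).

## 2 Theoretical Background

**Problem Setting.** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_v$ and degree matrix $D$. Its radius is $r=\min_u\max_v\operatorname{dist}(u,v)\le n/2$, and $o$ denotes a node attaining the minimum. A task is a labelling $y:V\to\{1,\dots,C\}$. Throughout, $0<\varepsilon\le1/(2n)$ and logarithms are natural. Norms are Euclidean or spectral unless marked otherwise.

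### 2.1 Complex Random Walks

A *complex weighting* of $G$ is a Hermitian matrix $W$ whose nonzero off-diagonal entries are exactly those indexed by edges. Self-loops $W_{vv}\in\mathbb R$ are allowed, as in the proof in [1]. Set

$$q_v=\sum_u|W_{vu}|,\qquad Q=\operatorname{diag}(q_v),\qquad P=Q^{-1}W,\qquad N=Q^{-1/2}WQ^{-1/2}.$$

The complex random walk is $x(t)=P^tx(0)$. The matrices $P$ and $N$ are similar, with real eigenvalues $1\ge|\lambda_1|\ge|\lambda_2|\ge\cdots$.

**Definition 1.** The *rate* of $W$ is $\rho(W)=|\lambda_2|/|\lambda_1|$. Its *range* is the ratio of the largest to the smallest nonzero modulus of its entries. We call $W$ *almost unimodular* if $|W_{uv}|=1$ on every edge and $|W_{vv}|=1$ at every node except at most one.

A *gauge change* replaces $W$ by $\Theta W\Theta^*$, with $\Theta$ diagonal and unitary. It preserves all moduli and replaces $P$ by $\Theta P\Theta^*$. A weighting is *balanced* if it is a gauge change of a nonnegative one [4]. The weights of [1] are balanced, with all edges and loops of modulus 1.

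**Remark 1.** The identity

$$x^*(Q-W)x=\sum_{uv\in E}|W_{uv}|\Big|x_u-\frac{W_{uv}}{|W_{uv}|}x_v\Big|^2+\sum_v(|W_{vv}|-W_{vv})|x_v|^2$$

shows that $P$ has eigenvalue 1 exactly when $W$ is balanced, and that this eigenvalue is then simple. In particular, the steady state vanishes on a hyperplane of initial features. The theorem of [1] must be read with this hyperplane excluded.

### 2.2 Separation in Finite Time

**Definition 2.** The weighting $W$ *$\varepsilon$-separates the task at time $t$* if there are a unit vector $h$, *gains* $a_v>0$, and unit complex numbers $\zeta_v$, with $\zeta_u=\zeta_v$ exactly when $y(u)=y(v)$, such that

$$\big|(P^tx)_v-a_v\zeta_v\,h^*x\big|\le\varepsilon a_v\|x\|\qquad\text{for all }x\in\mathbb C^n,\ v\in V.\tag{1}$$

All our constructions use the equally spaced phases $\zeta_v=e^{2\pi i\,y(v)/C}$ and a vector $h$ independent of $t$. Our lower bounds allow any $\zeta$ and $h$.

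Suppose $|h^*x|\ge\gamma\|x\|>0$ with $\gamma>\varepsilon$. Then (1) places the phase of every node within $\arcsin(\varepsilon/\gamma)$ of its class phase, up to a common rotation. For equally spaced phases, a linear readout classifies all nodes correctly once this angle is below $\pi/C$. A standard complex Gaussian $x$ satisfies the assumption with probability $(1-\gamma^2)^{n-1}\ge1-n\gamma^2$.

## 3 The Finite-Time Expressive Power of Complex-Weighted Diffusion

### 3.1 A Graph-Independent Rate

The following is our main result.

**Theorem 1.** *There is an absolute constant $c$ such that every graph $G$ and task $y$ admit an almost unimodular weighting $W$ with the following properties.*

1. *Its dominant eigenvalue is $\lambda=49/50$, and $\rho(W)\le48/49$.*
2. *There are $b_v>0$ and a unit vector $h$ such that $\lambda^{-t}(P^tx)_v\to b_v\,e^{2\pi i\,y(v)/C}\,h^*x$ for all $x$ and $v$.*
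3. *For every $\varepsilon$, it $\varepsilon$-separates the task at all times*
$$t\ge c\,\big(r\log(n/r)+\log(1/\varepsilon)\big).$$

*Proof sketch.* We first choose edge weights $\pm i$ and loops $\pm1$ that confine the entire spectrum to $[-0.95,0.95]$. Enlarging one loop then pulls exactly one eigenvalue out of the rest. Interference could make its eigenvector vanish at some nodes. We rule this out quantitatively by perturbing the edge phases at random and bounding a negative moment of a cofactor. Finally, a gauge change gives the eigenvector the class phases. See Appendix B. ∎

Since $r\log(n/r)\le n$, the time is always $O(n+\log(1/\varepsilon))$. The theorem is tight in three respects.

**Proposition 1.**

1. *There are graphs on which every balanced weighting with edges of modulus 1 needs $\Omega(n^3)$ steps to $\varepsilon$-separate any task. This applies to the weights of [1].*
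2. *On $K_{m,m}$, every weighting with all edges and loops of modulus 1 has $\rho(W)\ge(\sqrt m-1)/(\sqrt m+1)$.*
3. *For all integers $r\ge2$ and $d\ge4$, there is a tree of radius $r$ with $n=(2r-1)(d+1)$ nodes on which every almost unimodular weighting needs $\Omega(r\log(n/r)+\log(1/\varepsilon))$ steps to $\varepsilon$-separate any task.*

The proof is in Appendix B.4.

### 3.2 Weights of Polynomial Range

**Theorem 2.**

1. *For every $G$, $y$ and $M\ge100$, there is a weighting of range at most $M^2n^2$ with $\rho(W)\le(1+2/M)/\sqrt2$. It $\varepsilon$-separates the task at all times $t\ge4r+4\log(Mn/\varepsilon)$.*
2. *On the path with $n$ nodes, every weighting of range $e^{o(n)}$ has $\rho(W)\ge1/\sqrt2-o(1)$.*

*Proof sketch.* We weight a breadth-first tree by subtree sizes, as in [8], and add loops whose signs alternate with depth. The loop and edge parts of $N$ each have norm $1/2$ and nearly anticommute, which gives the constant $1/\sqrt2$. The root loop is then enlarged. For the converse, two test vectors show that no choice of loops does better on a segment with a light boundary. See Appendix C. ∎

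### 3.3 Weights With a Nonzero Steady State

In Theorems 1 and 2 the features shrink while their phases converge. The next result determines the optimal time when substantial shrinking is not allowed.

**Theorem 3.** *Let $0<\delta\le1$ and $K\ge(n/\varepsilon)^{100/\delta^2}$, and put*

$$\tau=r\coth\frac{\log K}{2r}.$$

*The following hold for every $G$ and $y$.*

1. *Some balanced weighting of range at most $K$ has the steady state $\big(e^{2\pi i\,y(v)/C}\,a\,h^*x(0)\big)_v$, with $a\ge3/4$. It $\varepsilon$-separates the task, with all gains equal to $a$, at all times $t\ge(1+\delta)\tau$.*
2. *Suppose a weighting of range at most $K$ $\varepsilon$-separates the task at time $t$. If it is balanced, or if all its gains are at least $\varepsilon$, then $t\ge(1-\delta)\tau$.*

*Proof sketch.* Geometric weights on a breadth-first tree create a drift of about $\tanh(\log K/2r)$ towards $o$. Conversely, separation forces an ordinary reversible walk to travel distance $r$ with non-negligible probability. Comparing that walk with its time reversal bounds its speed. See Appendix D. ∎

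When $r\gg\log K$, we have $\tau\sim2r^2/\log K$, so balanced weights need nearly quadratic time. Without the balance requirement, linear time is always possible.

**Corollary 1.** *For every $G$ and $y$, some weighting of range at most $(n/\varepsilon)^{100}$ $\varepsilon$-separates the task at all times $t\ge5r$. No weighting does so at any time $t<r$.*

*Proof.* Let $\ell=\log(n/\varepsilon)\ge\log8$. If $r\le25\ell$, apply Theorem 3 with $\delta=1$ and $\log K=100\ell$. Since $\coth x\le1+1/x$, we get $2\tau\le3r$. Otherwise apply Theorem 2 with $M=100$, whose time bound is at most $4r+13\ell\le5r$. The lower bound is in Lemma 3. ∎

## 4 Consequences for Complex-Weighted Convolutional Networks

### 4.1 Rescaled Convolutions

With the identity activation and no channel mixing, the CWCN layer implemented in [1, Appendix C] includes the maps

$$x\mapsto(1+\eta)x-m(I-P)x,\qquad \eta\in[-1,1],\quad m\in\mathbb R.$$

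Taking $1+\eta=m=50/49$ gives $x\mapsto\lambda^{-1}Px$. By Theorem 1, this network has a nonzero steady state with the exact class phases whenever $h^*x(0)\ne0$. It approaches that state at a graph-independent rate.

### 4.2 Approximately Learned Weights

On a graph with a cycle, an arbitrarily small phase error can destroy balance, and with it the steady state. Finite-time separation survives small errors.

**Proposition 2.** *Suppose $W$ $\varepsilon$-separates a task at time $t$, with all gains at least $a$. If a weighting $W'$ satisfies $|W'_{uv}-W_{uv}|\le\frac{a\varepsilon}{2t}|W_{uv}|$ for all $u,v$, then $W'$ satisfies (1) with $2\varepsilon$ in place of $\varepsilon$.*

*Proof.* For nonzero vectors $f,g$, the triangle inequality gives

$$\Big\|\frac f{\|f\|_1}-\frac g{\|g\|_1}\Big\|_1\le\frac{2\|f-g\|_1}{\|f\|_1}.\tag{2}$$

Thus $\|P'-P\|_\infty\le a\varepsilon/t$ in the maximum row-sum norm. Both matrices have norm 1, so telescoping gives $\|P'^t-P^t\|_\infty\le a\varepsilon$. Add this error to (1). ∎

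Proposition 1 of [1] states that a sufficiently large weight learner approximates any weighting, provided distinct edges (here including loops) have distinct pairs of endpoint features. Under that assumption, the learner can therefore represent weights that separate the classes at each of the depths in Section 3.

## 5 Discussion and Related Work

**Separation Power of Diffusion.** The separation guarantees in [1, 2] concern equilibria. So does the recent result of Bourgerie et al. [3], which separates up to $\binom d{\lfloor d/2\rfloor}$ classes with a nonlinear sheaf model of dimension $d$. To our knowledge, matching bounds on the separation time of complex diffusion were not known. Encoding the labels by a gauge change is the mechanism of [1, 4], and we retain it.

**Fast Reversible Walks.** Olesker-Taylor and Zanetti [8] use breadth-first trees with subtree weights to obtain relaxation time $O(\operatorname{diam}^2)$ with an approximately prescribed stationary law. Virág [9] proved the sharp speed limit for reversible walks, refining the Carne–Varopoulos bound [10]. The constant in Theorem 3 is his speed limit. We add that it is attained on every graph and that it constrains all Hermitian weights with non-negligible gains. Lemma 6 is a convenient version of this limit, proved with a forward–backward comparison in the spirit of Peyre [11]. Theorems 1 and 2 go beyond what such walks can do.

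**Spectra of Complex-Weighted Graphs.** Greaves, Mohar and O [6] used the interlacing method of Marcus, Spielman and Srivastava [5] to find weights $\pm i$ of small spectral norm. The first half of Lemma 4 adapts their argument, with the recursion of Heilmann and Lieb [7]. Hu et al. [12] study how far phases can raise the lowest Laplacian eigenvalue. These works control an extreme eigenvalue. Separation additionally needs an isolated dominant eigenvalue whose eigenvector is bounded below at every node. Our moment estimate for that eigenvector resembles the a priori bound of the fractional moment method [13].

**Limitations.** As in [1], the weights depend on the labels. The results are therefore about expressiveness, and we make no claim about training or empirical performance. In Theorems 1 and 2, the gains can decay exponentially with distance from $o$. Theorem 3 shows that small gains are unavoidable at these speeds when $r\gg\log(n/\varepsilon)$. The lower bounds concern the walk $P^t$, and need not hold for networks with nonlinearities or layer-dependent coefficients.

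## 6 Conclusion and Future Work

One complex channel separates any number of classes in time proportional to the radius of the graph. With weights of polynomial range, reaching this speed on graphs of large radius requires giving up structural balance.

We have not optimized the constant $48/49$ in Theorem 1 or the factor 5 in Corollary 1. It also remains to be seen whether training discovers unbalanced weights of this kind.

## A General Lemmas

We write $X[U]$ for the principal submatrix of $X$ on a set $U$. Let $p(u,v)=|W_{uv}|/q_u$. This is a Markov chain, reversible with respect to $q$, and we denote its $t$-step probabilities by $p_t$. Expanding in paths gives

$$|(P^t)_{uv}|\le p_t(u,v),\tag{3}$$

with equality if $W$ is balanced.

**Lemma 1.** *Suppose $P\psi=\lambda\psi$, where $\lambda>0$, $\psi$ has no zero entry and $\psi_o=1$. Suppose the other $n-1$ eigenvalues have modulus at most $\rho\lambda$, with $\rho<1$, and that $Z:=\psi^*Q\psi\le bq_o$. Then a gauge change of $W$ has a limit as in Theorem 1(2), and it $\varepsilon$-separates the task whenever*

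$$b\,\sqrt{q_{\max}/q_{\min}}\;\frac{\rho^t}{\min_v|\psi_v|}\le\varepsilon.$$

*Proof.* The spectral theorem for $N$ gives

$$P^t=\lambda^t\psi\psi^*Q/Z+Q^{-1/2}R_tQ^{1/2},\qquad\|R_t\|\le(\rho\lambda)^t.$$

Apply the gauge $\Theta=\operatorname{diag}(\zeta_v|\psi_v|/\psi_v)$, and set

$$h=\frac{\Theta Q\psi}{\|Q\psi\|},\qquad a_v=\frac{\lambda^t|\psi_v|\,\|Q\psi\|}{Z}.$$

Row $v$ of the first term becomes $a_v\zeta_vh^*$. Since $\|Q\psi\|\ge q_o$, we have $a_v\ge\lambda^t|\psi_v|/b$. Each row of the second term has norm at most $(\rho\lambda)^t\sqrt{q_{\max}/q_{\min}}$. Both claims follow. ∎

**Lemma 2.** *Suppose $\|N\|\le\beta$ and $W_{oo}\ge0$. If $W'$ is obtained by increasing $W_{oo}$, then all eigenvalues of $P'$, except possibly the largest, lie in $[-\beta,\beta]$.*

*Proof.* We have $W'+\beta Q'\succeq W+\beta Q\succeq0$, which gives the lower bound. The matrices $N'$ and $N$ agree on $V\setminus\{o\}$, so Cauchy interlacing gives the upper bound. ∎

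**Lemma 3.** *Suppose (1) holds, and let $P^t_v$ be row $v$ of $P^t$. Then $\frac45\|P_v^t\|\le a_v\le\frac43$, and there is a node $w$ such that*

$$p_t(v,w)\ge\frac{a_v}{2\sqrt n}\qquad\text{for all }v.$$

*In particular, $t\ge r$.*

*Proof.* Condition (1) says that $\|P^t_v-a_v\zeta_vh^*\|\le\varepsilon a_v$. The bounds on $a_v$ follow from $\varepsilon\le1/4$ and $\|P_v^t\|\le1$. Choose $w$ with $|h_w|\ge n^{-1/2}$. Then $|(P^t)_{vw}|\ge a_v(n^{-1/2}-\varepsilon)\ge a_v/(2\sqrt n)$, and (3) applies. Every node is thus within distance $t$ of $w$. ∎

## B Proofs for Almost Unimodular Weights

### B.1 Confining the Spectrum

We use the following result [5, Theorems 3.4 and 4.5, Corollary 4.4]. Let $\xi_1,\dots,\xi_m$ be independent, finitely supported random vectors in $\mathbb C^n$. Then the expected characteristic polynomial of $\sum_j\xi_j\xi_j^*$ is real-rooted. For some outcome, the largest eigenvalue of the sum is at most the largest root of this polynomial.

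**Lemma 4.** *The graph $G$ has a weighting with edge weights $\pm i$, loops $\pm1$ and $\|N\|\le19/20$.*

*Proof.* Write the weighting as $A+S$, where $A$ is the edge part and $S$ is diagonal. Here $Q=D+I$.

*The edges.* Put $\Gamma=(D+3I)/2$. For each edge $uv$, take the vector $e_u\pm ie_v$ with an independent uniform sign. The outer products sum to $D+A$, where $A$ has independent uniform entries $\pm i$ on the edges. For large $\alpha$, add deterministic vectors whose outer products sum to $\alpha I-D-\Gamma$. After shifting by $\alpha$, the quoted result gives an outcome for which $\lambda_{\max}(A-\Gamma)$ is at most the largest root of $\mathbb E\det(xI+\Gamma-A)$.

In this determinant, permutations containing a cycle of length at least 3 contribute mean zero. The expectation is therefore $m(V)$, where

$$m(U)=\sum_{\mathcal M\text{ matching in }G[U]}(-1)^{|\mathcal M|}\prod_{v\in U\text{ unmatched}}(x+\Gamma_{vv}).$$

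Fix $x\ge0$. We claim that $m(U)>0$, and that $m(U)\ge2m(U-v)$ whenever $v\in U$ has a neighbour outside $U$. Both follow by induction on $|U|$ from $m(\emptyset)=1$ and

$$\frac{m(U)}{m(U-v)}=x+\Gamma_{vv}-\sum_{u\in U,\;u\sim v}\frac{m(U-v-u)}{m(U-v)}\ge\frac{d_v+3-\deg_U(v)}2.$$

The induction hypothesis applies to each term because $u$ has the neighbour $v$ outside $U-v$.

So $m(V)$ has no nonnegative root, and some outcome has $A\preceq\Gamma$. Complex conjugation gives $-A\preceq\Gamma$. For any choice of signs in $S$, it follows that

$$Q\pm(A+S)\succeq D-\Gamma=\tfrac12Q-2I.\tag{4}$$

*The loops.* Take a minimal spanning subgraph of $G$ without isolated nodes. Its components are stars with at least two nodes. Split the signs as evenly as possible within each star, so that each sign occupies at least a third of it. For every vector $f$,

$$f^*\big(Q\pm(A+S)\big)f\ge\sum_{uv\in E}(|f_u|-|f_v|)^2+2\sum_{v:\,S_{vv}=\pm1}|f_v|^2.$$

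Discard the edges outside the stars and consider one star. Its nonzero Laplacian eigenvalues are at least 1, so its Laplacian dominates $I-\Pi$, where $\Pi$ projects onto constants. Let $J$ be the diagonal indicator of one sign class, of density $\mu\ge1/3$.

The span of the indicator vectors of the two sign classes is invariant under $I-\Pi+2J$. On this span, the operator has trace 3 and determinant $2\mu$, so its eigenvalues are at least $2\mu/3\ge2/9$. On the orthogonal complement it dominates $I$. Summing over the stars gives

$$Q\pm(A+S)\succeq\tfrac29I.\tag{5}$$

Adding $\frac1{10}$ of (4) to $\frac9{10}$ of (5) yields $Q\pm(A+S)\succeq Q/20$. ∎

### B.2 A Negative Moment Bound

**Lemma 5.** *There is an absolute constant $c_0\ge1$ with the following property. Let $z_1,\dots,z_k$ be independent, each uniform on an arc of length $1/50$ of the unit circle. Let $g$ be a polynomial of degree at most 2 in each variable, whose coefficient of $z_1^2\cdots z_k^2$ has modulus 1. Then $\mathbb E|g|^{-1/4}\le c_0^k$.*

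*Proof.* Let $c_0=\sup_{\alpha\in\mathbb C}\mathbb E|z_1-\alpha|^{-1/2}$, which does not depend on the position of the arc. It is finite because $|z-\alpha|\ge|z-z'|/2$ on the arc, where $z'$ is a point of the arc nearest to $\alpha$.

We use induction on $k$, the case $k=0$ being trivial. Let $g_1(z_1,\dots,z_{k-1})$ be the coefficient of $z_k^2$. By induction, $\mathbb E|g_1|^{-1/4}\le c_0^{k-1}$, so $g_1\neq0$ almost surely. Given $z_1,\dots,z_{k-1}$, factor $g=g_1\cdot(z_k-\alpha)(z_k-\alpha')$. By Cauchy–Schwarz, the conditional mean of $|g|^{-1/4}$ is at most $c_0|g_1|^{-1/4}$. ∎

### B.3 Proof of Theorem 1

**Step 1: perturbing the phases.** Take the weighting of Lemma 4, negated if necessary so that the loop at $o$ is $+1$. Multiply each edge weight by $e^{i\theta}$, and the reverse entry by $e^{-i\theta}$, with $\theta$ uniform on $[-0.01,0.01]$ and independent across edges. Call the result $B$, and let $Q_0=D+I$.

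The perturbation is entrywise bounded by $0.01$ times the adjacency matrix. Hence $\|Q_0^{-1/2}BQ_0^{-1/2}\|\le0.96$ for every outcome. With $\lambda=0.98$ and $H=\lambda Q_0-B$, we have

$$Q_0/50\preceq H\preceq2Q_0.\tag{6}$$

**Step 2: creating one dominant eigenvalue.** Let $U=V\setminus\{o\}$ and $T=H[U]$. Define

$$\psi_o=1,\qquad\psi_U=T^{-1}B_{U,o},\qquad F=B_{o,U}\psi_U=\psi_U^*T\psi_U\ge0.$$

Then $H\psi$ vanishes on $U$, so

$$0<\psi^*H\psi=\lambda(d_o+1)-1-F.$$

Consequently $\omega=(\lambda d_o-F)/(1-\lambda)$ lies in $(1,49d_o]$. Let $W$ be $B$ with the loop at $o$ increased to $\omega$. This weighting is almost unimodular.

We have $W\psi=\lambda Q\psi$. On $U$ this restates $(H\psi)_U=0$, and at $o$ it reads $\omega+F=\lambda(d_o+\omega)$. By Lemma 2, the other $n-1$ eigenvalues lie in $[-0.96,0.96]$. Thus $\rho(W)\le48/49$. By (6) and $F\le d_o$,

$$\psi^*Q\psi\le q_o+50F\le51q_o.$$

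Also $2\le q_v\le50n$ for all $v$.

**Step 3: bounding the eigenvector from below.** Fix $v\ne o$ and a shortest path $o=v_0,v_1,\dots,v_k=v$, so $k\le r$. Let $z_j=B_{v_jv_{j-1}}$, and condition on the weights of all edges outside this path.

Let $f_v$ be the minor of $H$ obtained by deleting row $o$ and column $v$. Cramer's rule gives $|\psi_v|=|f_v|/\det T$. The variable $z_j$ occurs in $H$ only as $-z_j$ in position $(v_j,v_{j-1})$ and as $-z_j^{-1}$ in the transposed position. So $f_v$ is a Laurent polynomial with exponents in $\{-1,0,1\}$.

A term of $f_v$ containing $z_1\cdots z_k$ must use all the positions $(v_j,v_{j-1})$. The remaining rows and columns are both indexed by $U'=U\setminus\{v_1,\dots,v_k\}$. The coefficient of $z_1\cdots z_k$ is therefore $\pm\det T[U']$, with the empty determinant equal to 1. The number $\det T[U']$ is positive and does not depend on the $z_j$. Hence Lemma 5 applies to

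$$g_v=\frac{z_1\cdots z_k\,f_v}{\det T[U']}.$$

Removing the conditioning and summing over $v$ gives $\mathbb E\sum_{v\ne o}|g_v|^{-1/4}\le nc_0^r$. Fix an outcome for which the sum is at most this value. Then $|g_v|\ge n^{-4}c_0^{-4r}$ for all $v\neq o$ simultaneously.

Since $T$ is positive definite, the Hadamard–Fischer inequality and (6) give

$$\frac{\det T}{\det T[U']}\le\prod_{j=1}^kT_{v_jv_j}\le\prod_{j=1}^k4d_{v_j}.$$

A node is adjacent to at most three nodes of a shortest path, so $\sum_jd_{v_j}\le3n$. By the AM–GM inequality, the last product is at most $(12n/k)^k\le(12n/r)^r$. Thus

$$\min_v|\psi_v|\ge n^{-4}\,(12c_0^4\,n/r)^{-r}.$$

**Step 4: assigning the class phases.** Lemma 1 provides a gauge change with the required limit. It $\varepsilon$-separates the task whenever

$$255\,n^{9/2}\,(12c_0^4\,n/r)^r\,(48/49)^t\le\varepsilon.$$

Since $n/r\ge2$ and $n\le1/\varepsilon$, this holds for $t\ge c\,(r\log(n/r)+\log(1/\varepsilon))$ with an absolute constant $c$. ∎

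### B.4 Proof of Proposition 1

**Part 1.** For odd $k\ge3$, join two $k$-cliques by a path with $k$ internal nodes, so that $n=3k$. Start the chain $p$ in one clique $X$, with law proportional to $q$. By stationarity, the probability of being at a node $u$ at any given time is at most $q_u/q(X)$. Also $q(X)\ge k(k-1)$.

To reach the middle of the path, the chain must at some time be at the attachment node $u$ of $X$, step onto the path, and reach the middle before returning to $u$. The step has probability $1/q_u$. The last event has probability $2/(k+1)$ by gambler's ruin, whatever the loops are. So the middle is reached by time $t$ with probability at most $2t/(k^3-k)$.

If $t\le(k^3-k)/20$, there are thus nodes $v,v'$ in the two cliques from which the chain stays on its own side with probability at least $0.9$. Hence $\|p_t(v,\cdot)-p_t(v',\cdot)\|_1\ge1.6$.

Now suppose (1) holds, and let $|h|$ be the vector of moduli of $h$. Since $W$ is balanced, equality in (3) gives, for every node $v$,

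$$\big\|p_t(v,\cdot)/a_v-|h|\big\|_1\le\varepsilon\sqrt n\le1/(2\sqrt n).$$

As $\|h\|_1\ge1$, inequality (2) places every $p_t(v,\cdot)$ within $\ell^1$-distance $1/\sqrt n$ of $|h|/\|h\|_1$. This contradicts the bound $1.6$.

**Part 2.** Here $Q=(m+1)I$. The edge part of $W$ has a symmetric spectrum because the graph is bipartite. Its norm $\alpha$ is at least $\sqrt m$, the norm of a row. The loops move each eigenvalue by at most 1. So $W$ has two eigenvalues of modulus at least $\alpha-1$, and none of modulus above $\alpha+1$.

**Part 3.** Let $k=r-1$. Take a path of $2k+1$ *spine* nodes and attach $d$ leaves to each. Suppose (1) holds at time $t$.

Every spine node $u$ has two leaves $v,v'$ with equal loops of modulus 1. The row vector $f=e_v^\top-(W_{vu}/W_{v'u})e_{v'}^\top$ satisfies $fP=\pm f/2$. Two such vectors with disjoint supports show that the second singular value of $P^t$ is at least $2^{-t}$. By (1) and Lemma 3, $P^t$ is within $\frac43\varepsilon\sqrt n\le\sqrt\varepsilon$ of a matrix of rank one. Hence $t\ge\frac12\log_2(1/\varepsilon)$.

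Next take $w$ from Lemma 3. Choose an end $u$ of the spine that is separated from $w$ by at least $k$ spine edges. Since $\|fP^t\|=\sqrt2\,2^{-t}$, one of the two chosen leaves of $u$, say $v$, has $\|P_v^t\|\ge2^{-t}/\sqrt2$. So $a_v\ge2^{-t-1}$.

At each step, the chain $p$ crosses a spine edge with conditional probability at most $2/d$. Therefore

$$\frac{2^{-t}}{4\sqrt n}\le p_t(v,w)\le\binom tk\Big(\frac2d\Big)^k\le2^t\Big(\frac2d\Big)^k.$$

Using $n\le6kd$ and $t\ge r>k$, we obtain $(k-\frac12)\log d=O(t)$. Since $n/r\le2(d+1)$, this gives $t=\Omega(r\log(n/r))$. ∎

## C Proof of Theorem 2

**Part 1.** Take a breadth-first tree rooted at $o$, and let $n_v$ be the size of the subtree at $v$. Give the edge from $v$ to its parent weight $Mn\,n_v$, and give non-tree edges weight 1. Call these weights $c_{uv}$, and put $c_v=\sum_uc_{uv}$. Then

$$Mn\le c_v\le2Mn\,n_v\quad(v\ne o),\qquad Mn\le c_o\le Mn^2.$$

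Let $s_v=(-1)^{\operatorname{dist}(v,o)}$, and give each node the loop $s_vc_v$. The normalized matrix is $N_0=(\hat A+S)/2$, where $\hat A_{uv}=c_{uv}/\sqrt{c_uc_v}$ and $S=\operatorname{diag}(s_v)$. Thus

$$4N_0^2=\hat A^2+I+(\hat AS+S\hat A).$$

The last term has entries $(s_u+s_v)\hat A_{uv}$, which vanish on tree edges. The non-tree part of $\hat A$ is symmetric and similar to a nonnegative matrix with row sums at most $1/M$, so its norm is at most $1/M$. Since $\|\hat A\|\le1$, we get

$$\|N_0\|\le\beta:=\sqrt{(1+1/M)/2}.$$

Increase the loop at $o$ to $(M-1)c_o$, and call the result $W$. Then $2Mn\le q_v\le M^2n^2$ for all $v$, so the range is at most $M^2n^2$. The largest eigenvalue satisfies $\lambda\ge N_{oo}=1-1/M$. By Lemma 2,

$$\rho(W)\le\frac{\beta}{1-1/M}\le\rho:=\frac{1+2/M}{\sqrt2}.$$

The matrix $I+P$ is nonnegative and irreducible, so the eigenvector $\psi$ of $\lambda$ can be taken positive, with $\psi_o=1$. Put $Z=\psi^*Q\psi$. The spectral decomposition of $N_{oo}$ gives

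$$1-1/M\le q_o/Z+(1-q_o/Z)\beta,$$

and hence $Z\le2q_o$.

For $v\ne o$ with parent $u$, the eigenvalue equation gives

$$(2-s_v)\psi_v\ge(2\lambda-s_v)\psi_v\ge\frac{c_{uv}}{c_v}\psi_u\ge\frac12\psi_u.$$

Along a branch, the successive ratios of $\psi$ are thus at least $1/6$ and $1/2$ alternately. So $\min_v\psi_v\ge12^{-r/2}/\sqrt3$.

By Lemma 1, a gauge change separates the task once $\sqrt{6Mn}\,12^{r/2}\rho^t\le\varepsilon$. For $M\ge100$ we have $\rho^4<0.271<12^{-1/2}<e^{-1}$. Hence $t\ge4r+4\log(Mn/\varepsilon)$ suffices.

**Part 2.** Let $W$ have range $K$, scaled so that its smallest nonzero modulus is 1. After a gauge change, the edge weights $w_j=W_{j,j+1}$ are positive. Put

$$k=\lfloor(n-1)/2\rfloor,\qquad\gamma=(3nK)^{1/k}-1=o(1),\qquad m_j=q_1+\dots+q_j.$$

We have $m_{j+1}\ge m_j+w_j$ and $1\le m_j\le3nK$. So some $j\le k$ satisfies $w_j\le\gamma m_j$, since otherwise $m_{k+1}>3nK$.

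On $X=\{1,\dots,j\}$, set $\alpha_v=\pi/8$ if $W_{vv}\ge0$ and $\alpha_v=3\pi/8$ otherwise. Define vectors supported on $X$ by $f_v=\cos\alpha_v$ and $g_v=(-1)^v\sin\alpha_v$. Then $f^*Qf+g^*Qg=m_j$, while

$$f^*Wf-g^*Wg=\sum_{v\le j}W_{vv}\cos2\alpha_v+2\sum_{v<j}w_v\cos(\alpha_v-\alpha_{v+1})\ge\frac{m_j-w_j}{\sqrt2}.$$

Hence $\|N[X]\|\ge(1-\gamma)/\sqrt2$.

The same argument from the other end gives a segment $X'$ with the same bound. The two segments are disjoint and non-adjacent, so $N[X\cup X']$ is block diagonal. Its second singular value, and hence $|\lambda_2|$, is at least $(1-\gamma)/\sqrt2$. Since $|\lambda_1|\le1$, the claim follows. ∎

## D Proof of Theorem 3

Write $\ell=\log(n/\varepsilon)$, $\Lambda=\log K\ge100\ell/\delta^2$ and $\kappa_0=\Lambda/(2r)$, so that $\tau=r\coth\kappa_0$.

### D.1 The Construction

Let $\kappa=(\Lambda-3\ell)/(2r)$, and take a breadth-first tree rooted at $o$. Give weight 1 to the non-tree edges and to the loops at nodes $v\ne o$. Working from the leaves upwards, give the edge from $v$ to its parent $e^{2\kappa}$ times the total of the other weights at $v$.

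Unfolding this recursion bounds every tree weight by $n^2e^{2\kappa r}$. Hence $m:=\sum_{v\ne o}q_v\le2n^3e^{2\kappa r}$. Give $o$ a loop of weight $8m/\varepsilon$. The range is then at most

$$16n^3e^{2\kappa r}/\varepsilon\le e^{2\kappa r+3\ell}=K.$$

From any node other than $o$, the chain moves to its parent with probability $e^\kappa/(2\cosh\kappa)$. Otherwise its distance from $o$ grows by at most 1. Let $0\le\theta\le\kappa$. Until $o$ is hit, each step therefore multiplies the mean of $e^{\theta\operatorname{dist}(\cdot,o)}$ by at most $\cosh(\kappa-\theta)/\cosh\kappa$. From any starting node,

$$\Pr(o\text{ is not hit by time }t)\le e^{\theta r}\Big(\frac{\cosh(\kappa-\theta)}{\cosh\kappa}\Big)^t\le e^{-\theta(t\tanh(\kappa-\theta)-r)}.$$

Choose $\theta=\delta\kappa_0/4$, so that $\kappa-\theta\ge(1-0.28\delta)\kappa_0$. By concavity of $\tanh$, every $t\ge(1+\delta)\tau$ satisfies

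$$t\tanh(\kappa-\theta)-r\ge\big((1+\delta)(1-0.28\delta)-1\big)r\ge0.44\,\delta r.$$

The probability above is thus at most $e^{-0.055\delta^2\Lambda}\le e^{-5\ell}\le\varepsilon/4$.

Let $\pi$ be the stationary law. It gives mass at most $\varepsilon/8$ to $V\setminus\{o\}$. So does $p_j(o,\cdot)$ for every $j$, because reversibility gives $p_j(o,u)\le q_u/q_o$. By the strong Markov property, $p_t(v,o)\ge1-3\varepsilon/8$. Hence

$$\|p_t(v,\cdot)-\pi\|\le\|p_t(v,\cdot)-\pi\|_1\le3\varepsilon/4.$$

Apply the gauge $\Theta=\operatorname{diag}(\zeta_v)$. Then (1) holds with $a_v=a=\|\pi\|\ge3/4$ and $h=\Theta\pi/a$. The chain is irreducible and aperiodic, so it also has the stated steady state. This proves Part 1.

### D.2 The Lower Bound

For $b\in[-1,1]$, let $\beta_b$ be the law on $\{-1,1\}$ with mean $b$. Let $\Phi(b)=\mathrm{KL}(\beta_b\,\|\,\beta_0)$, where KL is relative entropy. The function $\Phi$ is even and convex, with $\Phi'=\operatorname{artanh}$.

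**Lemma 6.** *If $\operatorname{dist}(v,w)=r$, $p_t(v,w)=e^{-H}>0$ and $0<s<1/2$, then*

$$2r\operatorname{artanh}\frac{(1-2s)r}{t}\le\log\frac{q_w}{q_v}+\frac{H+1}{s}.$$

*Proof.* Let $X_0,\dots,X_t$ be the chain started at $v$ and conditioned on $X_t=w$. Its relative entropy with respect to the unconditioned chain is $H$. By reversibility, its time reversal is the chain started at $w$ and conditioned to end at $v$. The corresponding relative entropy is $H+L$, where $L=\log(q_w/q_v)$.

Let $\mu$ be the average law of $(X_j,X_{j+1})$ over $0\le j<t$, and let $\mu^\top$ be its transpose. Let $\nu$ be the average law of $X_j$ over $0\le j\le t$, and set $R(u,u')=\nu(u)p(u,u')$.

The chain rule and joint convexity of relative entropy give $t\,\mathrm{KL}(\mu\,\|\,\mu_1\otimes p)\le H$, where $\mu_1$ is the first marginal of $\mu$. The same argument applies to the time reversal. Both marginals of $\mu$ are at most $(1+1/t)\nu$, so

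$$t\,\mathrm{KL}(\mu\,\|\,R)\le H+1,\qquad t\,\mathrm{KL}(\mu^\top\|\,R)\le H+1+L.$$

Map each step $(u,u')$ to a random sign with mean $\operatorname{dist}(u,w)-\operatorname{dist}(u',w)$. With $b=r/t$, this sends $\mu$ to $\beta_b$, $\mu^\top$ to $\beta_{-b}$, and $R$ to some law $\beta$. Data processing gives

$$(1-s)\,\mathrm{KL}(\beta_b\,\|\,\beta)+s\,\mathrm{KL}(\beta_{-b}\,\|\,\beta)\le\frac{H+1+sL}{t}.$$

The left side is minimized when $\beta$ is the mixture $\beta_{(1-2s)b}$, where it equals $\Phi(b)-\Phi((1-2s)b)$. By convexity, this is at least $2sb\operatorname{artanh}((1-2s)b)$. Multiplying by $t/s$ completes the proof. ∎

We now prove Part 2. If $W$ is balanced, every row of $P^t$ has $\ell^1$-norm 1, and Lemma 3 gives $a_v\ge\frac45n^{-1/2}\ge\varepsilon$. So in either case all gains are at least $\varepsilon$.

Take $w$ from Lemma 3 and a node $v$ at distance exactly $r$ from it. Then $p_t(v,w)\ge\varepsilon/(2\sqrt n)$, so $H+1\le2\ell$. Also $\log(q_w/q_v)\le\log(nK)\le\Lambda+\ell$. Lemma 6 with $s=\delta/4$ gives

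$$\frac{(1-\delta/2)\,r}{t}\le\tanh\frac{\Lambda+9\ell/\delta}{2r}\le(1+0.09\delta)\tanh\kappa_0.$$

Therefore

$$t\ge\frac{1-\delta/2}{1+0.09\delta}\,\tau\ge(1-\delta)\tau.\qquad∎$$
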